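# Recoverable Mutual Exclusion When Few Processes Can Fail Independently

Claude

*Autonomous unpublished manuscript*

## Abstract

Recoverable mutual exclusion (RME) among $n$ processes costs $O(1)$ remote memory references (RMRs) per passage when processes always crash together, and $\Theta(\log n/\log\log n)$ when each can crash alone. We ask how much independence among crashes the second bound requires.

A *failure pattern* is a family of sets of processes. Each failure crashes one of these sets, and there is no limit on the number of failures. The *breadth* of a pattern is the size of a largest set of processes in which each member can be crashed while the others survive. We prove the following for deterministic locks in the cache-coherent model.

- Every pattern of breadth at most $d$, where $d\ge1$, has a lock with RMR complexity $O(d^{3/2}\sqrt{\log n\log\log n})$.
- Some patterns of breadth at most three require $\Omega(\sqrt{\log n/\log\log n})$ RMRs.
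- The worst-case complexity over patterns of breadth one is $\Theta(\log\log n)$.

Hence a class of patterns closed under restriction has complexity $\Theta(\log n/\log\log n)$ exactly when its breadth is unbounded. Our locks know the pattern and use compare-and-swap, fetch-and-store, and unbounded memory and word size. The lower bounds allow all of this, as well as fetch-and-increment.

## 1 Introduction

A recoverable lock must protect a critical section even though processes may crash, lose their private state and restart [10]. Its cost is usually measured by the number of remote memory references (RMRs) that a process makes in one passage through the lock. Without crashes, queue locks need only $O(1)$ RMRs. With crashes, a process may join the queue and then forget its predecessor, cutting the queue in two.

The price of such a cut depends on who survives. If every failure crashes all processes, the queue can be discarded, and $O(1)$ RMRs suffice [9, 14]. If processes crash individually, the survivors may be hard to find, and the complexity is $\Theta(\log n/\log\log n)$ [4, 13]. Dhoked and Mittal [7] showed that a lock need not pay this price when failures are *few*. Their cost is $O(\sqrt{F+1})$ after $F$ recent crashes, where simultaneous crashes are counted separately.

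We study failures that may be numerous but are *dependent*. For example, suppose each process has a tolerance for each of $d$ hazards, and an incident of one kind crashes exactly the processes whose tolerance it exceeds. Already for $d=1$, such failures can repeatedly cut a queue in many places while leaving many survivors. To our knowledge, the best published worst-case bound for this situation is the one for arbitrary crashes.

In this example, no $d+1$ processes can each be crashed while the rest of them survive. We say that the pattern has *breadth* at most $d$. Breadth limits neither the number of processes that crash nor the number of failures.

| Failures | Lower bound | Upper bound | Source |
|---|---|---|---|
| System-wide | $\Omega(1)$ | $O(1)$ | [14] |
| Breadth one (nested) | $\Omega(\log\log n)$ | $O(\log\log n)$ | this work |
| Breadth at most $d$, fixed $d\ge3$ | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\sqrt{\log n\log\log n})$ | this work |
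| Individual | $\Omega(\log n/\log\log n)$ | $O(\log n/\log\log n)$ | [4, 13] |

*Table 1. RMRs per passage in the cache-coherent model, for the hardest pattern of each kind.*

### 1.1 Our Contributions

Our main result is a lock with RMR complexity $O(d^{3/2}\sqrt{\log n\log\log n})$ for every pattern of breadth at most $d$ (Theorem 5.3). For every fixed $d\ge3$, this bound is optimal up to a factor $O(\log\log n)$ (Theorem 6.3). For breadth one we obtain the tight bound $\Theta(\log\log n)$ (Theorems 4.1 and 6.4).

A gap theorem follows. Consider a class of patterns closed under restriction to subsets of processes. Either it allows individual crashes on arbitrarily many processes, or it admits locks that are almost quadratically cheaper (Corollary 6.5).

All results concern deterministic locks in the cache-coherent model of Section 2. Our locks depend on the pattern, and we do not bound their space, word size or local computation.

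The proofs use three ideas.

1. **Cohorts.** Dependence between two processes is useful only if both were present during the same failures. We give an $O(\log\log n)$-RMR procedure that sorts processes into cohorts whose members were all present at one moment. Only $O(\log n)$ cohorts matter at any time.
2. **Learning the survivors.** The survivors of a broken queue lie in a small unknown set. We show that $O(d\log\log n)$ examples suffice to enclose them in a small known set, where they can try again.
3. **Lower bounds with conflicts.** Our adversary keeps processes that could discover one another as alternative candidates. A constant fraction of the candidates therefore survives the bookkeeping of each round, which leaves room to choose a failure that the pattern allows.

### 1.2 Organization of the Text

Section 2 defines the model. Section 3 develops the framework shared by our locks. Sections 4 and 5 apply it to nested failures and to bounded breadth. Section 6 proves the lower bounds and the gap theorem. Sections 7 and 8 discuss related work and open problems.

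## 2 System Model and Problem Formulation

### 2.1 System model

There are $n\ge4$ asynchronous deterministic processes $0,\dots,n-1$. They share an unbounded supply of persistent cells, each holding a value of arbitrary size. A step applies read, write, compare-and-swap (CAS), fetch-and-store (FAS) or fetch-and-increment (FAI) to one cell. Our locks do not use FAI. Logarithms have base two, and $H=\lceil\log n\rceil$.

We use the cache-coherent (CC) model of [4, 13]. A read caches the cell, and any other operation invalidates all cached copies of it. Every step is an RMR except a read of a validly cached cell. Caches are initially empty.

A *passage* consists of the segments Recover, Enter, critical section (CS) and Exit, and ends early if the process crashes. A crash erases the private state and the cache, and the process later starts a new passage. A *super-passage* lasts from the start of a first passage until some passage completes. A process outside a super-passage is *idle*.

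### 2.2 Failure model

A *failure pattern* $\mathcal F$ is a family of sets of processes. A *failure* chooses some $S\in\mathcal F$ and simultaneously crashes all members of $S$ that are in a passage. Failures may occur at any time and any number of times. No process is told which set was chosen.

A set $I$ of processes is *independent* if each $x\in I$ belongs to a member of $\mathcal F$ that contains no other element of $I$. The *breadth* of $\mathcal F$ is the largest size of an independent set. The breadth is at most one exactly when the members of $\mathcal F$ are nested.

A set is *closed* if its complement is a union of members of $\mathcal F$. Thus the closed sets are those spared by a sequence of failures. Intersections of closed sets are closed, so every set $A$ has a smallest closed superset $\operatorname{cl}(A)$.

**Proposition 2.1.** *Suppose the breadth is at most $d$.*

*(a) Every set has a subset of size at most $d$ with the same closure. In particular, there are at most $(n+1)^d$ closed sets.*

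*(b) Membership in $m$ given closed sets divides the processes into at most $(m+1)^d$ classes.*

*Proof.* For (a), take a minimal subset $I$ with the given closure. Each $x\in I$ lies outside $\operatorname{cl}(I\setminus\{x\})$, so $I$ is independent.

For (b), suppose there are more classes. By the Sauer–Shelah lemma [19], some $d+1$ of the sets realize all membership combinations. Choose $x_i$ in all of these sets except the $i$-th. The $d+1$ processes $x_i$ are independent, a contradiction. ∎

### 2.3 Problem definition and performance measure

A lock for $\mathcal F$ must have the following properties in all executions whose failures come from $\mathcal F$.

- **Mutual exclusion (ME).** At most one process is in the CS.
- **Starvation freedom (SF).** If there are finitely many failures, critical sections are finite, and non-idle processes keep taking steps, then every super-passage ends.
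- **Bounded CS reentry (BCSR).** A process that crashes in the CS reenters it within a bounded number of its own steps, unless it crashes again.

The *RMR complexity* of a lock is the largest number of RMRs that Recover, Enter and Exit incur in one passage.

Our locks also execute Recover and Exit in $O(1)$ steps. They satisfy SF under the weaker hypothesis of [7] that each super-passage contains finitely many crashes. The lower bounds use only ME and SF.

## 3 A Framework Based on Cohorts

The framework has one free component, a routine `Compete`, which Sections 4 and 5 supply. Nothing in this section depends on the failure pattern.

### 3.1 Building blocks

Processes hold resources through *tokens*. A token is a fresh persistent record that is initially *open*. Its owner *closes* it with one write, thereby releasing everything it holds, and never uses it to acquire anything again. There are two kinds of token.

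- A *request* survives crashes. It is closed in Exit, with an integer *stamp*.
- An *attempt* is one try at acquiring the lock. It is closed with status `left` or `crashed`. It is *running* while it is open and its process has not crashed since creating it.

In the code, $p$ is the executing process, $\rho$ its request and $a$ its attempt. The shared *clock* $T$ starts at zero and never decreases. Other cells are initially null, zero or false.

```text
Algorithm 1: building blocks

Pass(v, s, x):                // token x enters node v from side s
    side[v][s] := x;  turn[v] := s;  y := side[v][1-s]
    wait until y = null or y is closed or turn[v] ≠ s

Try(A):                       // A is a cell, called an arena
    ν := fresh node with attempt = a and failed = false
    μ := FAS(A, ν)
    if μ = null: return true
    wait until μ.failed or μ.attempt is closed
    if μ.attempt has status left, and then μ.failed reads false:
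        return true
    ν.failed := true;  return false

Claim(π, D):                  // π is a port, D a deadline
    loop:
        v := port[π]
        wait until v = null or v is closed
        if T ≥ D: return false
        if CAS(port[π], v, a): return true
```

A *tournament* is a binary tree that tokens climb by calling `Pass` at each node, as in Peterson's algorithm [18]. An attempt *wins* an arena if `Try` returns true. An attempt will never be closed as `left` in the middle of `Try`, and it will call `Claim` at most once.

**Lemma 3.1.** *If each leaf of a tournament is used by at most one open token at a time, then at most one open token has passed any given node. A call of `Pass` incurs $O(1)$ RMRs.*

*Proof.* By induction on height, each side of a node has at most one open token. Suppose open tokens $x$ and $y$ have both passed it, and $x$ wrote `turn` last. Then $x$ read $y$ from the other side, and `turn` has not changed since. So $x$ cannot have passed.

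While a token waits, any write to a cell on which it spins makes its waiting condition permanently true. This gives the RMR bound. ∎

**Lemma 3.2.** *At most one open attempt has won a given arena. If `Try` returns false, then some attempt crashed after joining that arena and before this return. A call incurs $O(1)$ RMRs.*

*Proof.* The predecessor of a winner, if there is one, has left without marking its node failed. It is therefore a closed winner. By induction, all attempts that precede a winner are closed.

The predecessor of a loser has either crashed or lost, so the second claim also follows by induction. The wait ends at the first write to either of the two cells it reads. ∎

Call a port *safe* if, at all times, at most one running attempt is inside `Claim` for that port with a deadline greater than $T$.

**Lemma 3.3.** *At most one open attempt has successfully claimed a given port. On a safe port, `Claim` makes at most three iterations and incurs $O(1)$ RMRs.*

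*Proof.* An attempt stored in a port is replaced only after it is closed. This proves the first claim.

Suppose the first two CAS operations of $a$ fail. Some attempt $a'$ performed a successful CAS between the second read and the second CAS of $a$. The port had already changed after the first read of $a$, and its values never repeat. Hence $a'$ read its expected value, and then passed its deadline test, while $a$ was inside `Claim`. By safety, the deadline of $a$ had been reached by then. The third iteration of $a$ returns false. ∎

### 3.2 The execution flow

The lock is held by the open attempt that has passed the root of a balanced *main tournament*, whose leaves are the ports. We reserve the ports `direct`, `fallback`, and $(\texttt{solo},i,j)$ for $1\le i\le H$ and $0\le j\le2$.

Lock holders maintain a doubly linked FIFO list $Q$ of requests that they have noticed, with a membership flag in each request. The head of $Q$ is *called*, which entitles it to the port `direct`. Each Exit advances the clock and inspects two cells for requests to add to $Q$. Spreading a scan over many passages in this way follows the memory reclamation scheme of [7].

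Put $K=H(H+1)$, and identify the residues modulo $K$ with the pairs $(i,k)$ for $1\le i\le H$ and $0\le k\le H$. The cell `mode[p]` is initially `trying`.

```text
Algorithm 2: the lock

Recover:
    if mode[p] is a list of writes:
        if att[p] is open: perform the list
        mode[p] := trying
    if mode[p] = trying and att[p] is open: close att[p] as crashed

Enter:
    if mode[p] = owner: return
    if req[p] is null or closed: req[p] := fresh request
    att[p] := fresh attempt
    Compete()
    mode[p] := owner

Exit:
    compute, without performing them, the writes of this code:
        x := T;  let (i,k) correspond to x mod K
        remove ρ from Q, if present
        for σ in { req[x mod n], slot[i, ⌊x/K⌋ - 2^(k+1)] }:
            if σ ≠ ρ is an open request outside Q: append σ to Q
        if Q is nonempty: called[head of Q] := true
        T := x+1
        close ρ with stamp x+1
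        close a as left
    mode[p] := this list;  perform the list;  mode[p] := trying

Finish(π, D):
    if Claim(π, D): climb the main tournament from π with token a
    else: Direct()

Direct():
    close a as left;  wait until called[ρ]
    att[p] := fresh attempt;  Finish(direct, ∞)
```

When `Finish` or `Direct` completes, the whole call of `Compete` ends. Slots with negative indices are null.

The procedure `Sync` forms cohorts. It uses a *request tournament* of height $H$, with a leaf for each process. For every pair $(i,b)$, it also uses a *block tournament* with $2K$ leaves.

```text
Algorithm 3: Sync

Every wait inside Sync also watches called[ρ],
and jumps to Direct() if that flag is set.

1  if calls[ρ] = H: Finish(fallback, ∞)
2  i := calls[ρ] + 1
3  pass the i-th node above p in the request tournament, with token ρ
4  calls[ρ] := i
5  t := T;  σ := FAS(gate[i], ρ)
6  wait until σ = null or σ is closed
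7  (τ,e) := (stamp(σ), 1) if σ ≠ null and stamp(σ) > t; else (t, 0)
8  b := ⌊τ/K⌋
9  climb block tournament (i,b) from leaf (τ mod K, e), with token a
10 slot[i,b] := ρ;  t' := T;  B := ⌊t'/K⌋
11 if t' > t+n: Direct()
12 if B = b: Finish((solo, i, b mod 3), (b+3)K)
13 k := ⌊log(B-b)⌋;  P := the largest multiple of 2^k that is ≤ B
14 return the cohort (k,P)
```

A request counts as having passed its $i$-th node only once line 4 is executed. Until then it may repeat line 3 after a crash. The proof of Lemma 3.1 applies to its last execution of that line.

A cohort $(k,P)$ has three attributes.

- Its *pivot* is the moment when $T$ becomes $PK$.
- Its *deadline* is $(P+2^{k+1})K$.
- Its *label* is $(k,\,(P/2^k)\bmod2)$.

There are only $2(H+1)$ labels.

We require the following of `Compete`.

- **(C1)** It makes a bounded number of ordinary steps and calls of `Sync` and `Try`, trying each arena at most once. It then calls `Finish` on an unreserved port. The deadline is the earliest one among the cohorts it received, or $\infty$ if it received none.
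- **(C2)** Arenas have ranks. After winning an arena, it does not call `Sync`, and it tries only arenas of higher rank.
- **(C3)** Every unreserved port is safe.

### 3.3 Correctness proof and complexity analysis

By Lemmas 3.1 and 3.3, at most one open attempt has passed the root of the main tournament. The last write of an Exit list closes that attempt, and a list is replayed only while the attempt is open. Hence the lists take effect one after another, as if each were executed once. In particular, stamps are distinct, and the Exit that advances the clock from $x$ makes its inspections while $T=x$.

**Lemma 3.4.** *No two calls of `Sync` with the same $i$ obtain the same pair $(\tau,e)$.*

*Proof.* Line 4 ensures that a request joins `gate[i]` at most once. It has at most one successor there, and stamps are distinct. This settles the case $e=1$.

Suppose $\rho$ precedes $\rho'$ at the gate and both read the value $t$ in line 5. The predecessor of $\rho'$ is $\rho$ or a later request, so its Exit comes after $\rho$ read $t$. Its stamp therefore exceeds $t$, and $\rho'$ does not obtain $(t,0)$. ∎

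Thus Lemma 3.1 applies to the block tournaments.

**Lemma 3.5.**

*(a) If a call of `Sync` returns a cohort, then the pivot of that cohort lies within the call.*

*(b) At any time, distinct cohorts that have been returned and whose deadlines exceed $T$ have distinct labels.*

*(c) Whenever a process calls `Direct`, its request is in $Q$.*

*(d) The reserved ports are safe.*

*Proof.* (a) Since $B-b\ge2^k$, we have $b<P\le B$. Hence $t\le\tau<PK\le t'$.

(b) Such a cohort satisfies $T/K-2^{k+1}<P\le T/K$. This interval contains two multiples of $2^k$, and they give different labels.

(c) A called request is in $Q$ until its own Exit. If the test in line 11 succeeds, then the Exits that advanced the clock from $t+1,\dots,t+n$ inspected every entry of `req` after line 5. One of them found $\rho$.

The remaining case is that `Claim` finds a deadline reached. Consider the call of `Sync` that produced this deadline. It has $B-b\le t'-t\le n$, so $k\le H$. In the case of line 12, take $k=0$.

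Some Exit inspects `slot[i,b]` while $\lfloor T/K\rfloor=b+2^{k+1}$. This value exceeds $B$, so the inspection comes after line 10. Its result has been recorded by the time the clock reaches $(b+1+2^{k+1})K$, which is at most the deadline. The attempt is still open, so no other attempt has passed the root of its block tournament and overwritten the slot. The inspection therefore found $\rho$.

(d) At most one called request has not yet reached Exit, and at most one open request has passed the root of the request tournament. So `direct` and `fallback` are safe.

An attempt inside `Claim` on a solo port, before its deadline, has $bK\le T<(b+3)K$. The port and the clock thus determine $i$ and $b$. At most one open attempt has passed the root of that block tournament. ∎

**Theorem 3.6.** *Under (C1)–(C3), the lock satisfies ME, SF and BCSR, and Recover and Exit take $O(1)$ steps. Suppose there are $N$ ports, and `Compete` makes at most $y$ calls of `Sync` and at most $z$ ordinary steps and calls of `Try`. Then the RMR complexity is*
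$$O(y\log\log n+z+\log N).$$

*Proof.* A process in mode `owner` has the unique open attempt past the main root, and it keeps that attempt open across crashes. This gives ME and BCSR. An Exit list has constant length. The RMR bound follows from Lemmas 3.1–3.3, because block tournaments have height $O(\log\log n)$.

For SF, suppose each super-passage contains finitely many crashes. All loops other than waits are bounded. So a process whose super-passage never ends is eventually *stuck* at one wait. A token that stays open forever belongs to a stuck process. If that token is an attempt, the process is stuck within that attempt. We rule out the possible places in turn.

*The main tournament, ports and arenas.* Two tokens cannot be stuck on opposite sides of one node, because `turn` releases one of them. So an attempt stuck in the main tournament waits for one stuck higher up, and taking the highest gives a contradiction. An attempt stuck at a port would wait for one stuck in the main tournament.

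Among attempts stuck in arenas, choose an arena of highest rank and the earliest stuck attempt in it. Its predecessor stays open and never loses, so the predecessor wins. By (C2), it is then stuck in a higher arena, at a port, or in the main tournament. All three are impossible.

*Direct.* Suppose some request stays in $Q$ forever, and take the first such request to be appended. It eventually becomes the head and is called. Its process then cannot be stuck in `Sync` or `Direct`, and the other waits have been excluded. Hence every request leaves $Q$. By Lemma 3.5(c), nobody is stuck in `Direct`.

*Sync.* Take the largest $i$ for which a process is stuck in `Sync`. A process stuck in line 9 waits for one stuck higher in the same block tournament or in a call with larger $i$. So nobody is stuck in line 9 with this $i$.

The earliest request stuck in line 6 waits for one stuck in line 9 or in a call with larger $i$, which is impossible. Finally, a request stuck in line 3 waits for one that has reached the same node and is not stuck there. That request must be stuck in line 6, in line 9, or in a call with larger $i$. This is again impossible. ∎

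## 4 A Lock for Nested Failures

### 4.1 The main idea

Number the processes so that every member of $\mathcal F$ is a prefix $\{0,\dots,j\}$. The *level-$j$ interval* of $p$ consists of the processes $p'$ with $\lfloor p'/2^j\rfloor=\lfloor p/2^j\rfloor$.

A failure splits at most one interval at each level. Over time, many intervals can acquire survivors of different failures, because new processes arrive between failures. Within one cohort this cannot happen. A process can therefore binary search over the levels, as in a van Emde Boas tree [20], for an interval that it wins and whose parent has been split.

```text
Algorithm 4: Compete for nested failures

c := Sync();  lo := 0;  hi := H+1
while hi - lo > 1:
    j := ⌊(lo+hi)/2⌋
    if Try(arena[c, j, ⌊p/2^j⌋]): lo := j
    else: hi := j
Finish((label(c), lo, ⌊p/2^lo⌋ mod 2), deadline(c))
```

### 4.2 Correctness proof and complexity analysis

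**Theorem 4.1.** *Every pattern of breadth at most one has a lock with RMR complexity $O(\log\log n)$ in the CC model.*

*Proof.* Conditions (C1) and (C2) hold, with levels as ranks. For (C3), suppose running attempts of $p<p'$ are inside `Claim` on the same unreserved port before their deadlines. By Lemma 3.5(b), they have the same cohort. Let $j$ be their common value of `lo`.

Their level-$j$ intervals differ. This is immediate for $j=0$ and follows from Lemma 3.2 otherwise. In particular, $j<H$. The two intervals have the same parity, so their parents also differ.

Process $p'$ lost the arena of its parent interval. By Lemma 3.2, a process $q$ in that interval crashed after joining the arena, and hence after the pivot. Since $q>p$, that failure contained $p$. But the attempt of $p$ has been running since before the pivot, by Lemma 3.5(a). This is a contradiction.

There are $O(H^2)$ ports, one call of `Sync`, and $O(\log H)$ calls of `Try`. Theorem 3.6 gives the bound. ∎

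## 5 A Lock for Bounded Breadth

### 5.1 The main idea

The lock proceeds in stages. In each stage, the participants know a set $U$ that contains them. They divide $U$ into groups and use one arena per group. Winners go to the main tournament. A loser has survived while another member of its group crashed. We choose the groups so that few processes can be in this position, and so that the losers can quickly agree on a small set containing them.

Fix a bound $d\ge1$ on the breadth. Put $\ell=\lceil\log H\rceil$ and $M=12d\ell$, and let $s\ge13d\ell$ be an integer.

The next lemma combines $\varepsilon$-nets [11] with a variant of the halving algorithm [17]. Applying halving directly to all closed sets would give a bound of order $d\log n/s$ on the number of examples. We instead apply it separately at $\ell$ resolutions.

**Lemma 5.1.** *Every nonempty set $U$ of processes has a partition into $2^{O(d^2s)}$ groups and a map $W\mapsto\operatorname{zone}_U(W)\subseteq U$ with the following properties.*

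*(a) If $|W|\le M$, then $|\operatorname{zone}_U(W)|\le2^{-s}|U|$.*

*(b) For a closed set $Z$, let $\partial Z$ consist of the members of $Z\cap U$ whose group is not contained in $Z$. If $u_1,\dots,u_m\in\partial Z$ and $u_z\notin\operatorname{zone}_U(\{u_1,\dots,u_{z-1}\})$ for every $z$, then $m\le M$.*

*Proof.* For $0\le j\le\ell$, let $\varepsilon_j=2^{-4s\cdot2^j}$. Note that $\varepsilon_\ell<1/n$.

*Nets.* Choose $N_j\subseteq U$ that meets every set $(Z\setminus Z')\cap U$ of size greater than $\varepsilon_j|U|$, where $Z$ and $Z'$ are closed. There are at most $(n+1)^{2d}$ such sets. By a union bound, $\lceil2d\ln(n+1)/\varepsilon_j\rceil$ random points succeed with positive probability. Since $s\ge13d\ell$, we may take $|N_j|+1\le\varepsilon_j^{-2}$.

For closed $Z$, define $I_j(Z)=\operatorname{cl}(Z\cap N_j)$. This is a subset of $Z$, and $Z\setminus I_j(Z)$ avoids $N_j$. Hence
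$$|(Z\setminus I_j(Z))\cap U|\le\varepsilon_j|U|. \tag{1}$$
By Proposition 2.1(a), $I_j$ takes at most $\varepsilon_j^{-2d}$ values.

*Groups.* Partition $U$ by membership in the sets $I_0(Z)$. By Proposition 2.1(b), there are $2^{O(d^2s)}$ groups. A group that meets $I_0(Z)$ is contained in it, so $\partial Z$ avoids $I_0(Z)$. By (1), $\partial Z\subseteq I_\ell(Z)$. Therefore $\partial Z$ is covered by the *layers*
$$Y_j(Z)=\bigl(I_{j+1}(Z)\setminus I_j(Z)\bigr)\cap U,\qquad0\le j<\ell.$$
The family $\mathcal Y_j=\{Y_j(Z):Z\text{ closed}\}$ has at most $\varepsilon_j^{-2d}\varepsilon_{j+1}^{-2d}=\varepsilon_j^{-6d}$ members. By (1), each has size at most $\varepsilon_j|U|$.

*Zones.* Let $\mathcal Y_j(V)$ consist of the members of $\mathcal Y_j$ that contain $V$. Let $\operatorname{pop}_j(V)$ be the set of points lying in more than $\sqrt{\varepsilon_j}\,|\mathcal Y_j(V)|$ of these members. Counting incidences gives
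$$|\operatorname{pop}_j(V)|\le\sqrt{\varepsilon_j}\,|U|\le2^{-2s}|U|.$$
Define
$$\operatorname{zone}_U(W)=\bigcup_{j<\ell}\ \bigcup_{V\subseteq W}\operatorname{pop}_j(V).$$
Part (a) follows from $\ell2^M\le2^s$.

For (b), fix $j$, and let $v_1,\dots,v_h$ be the subsequence of the $u_z$ that lie in $Y_j(Z)$. Each $v_i$ lies outside $\operatorname{pop}_j(\{v_1,\dots,v_{i-1}\})$. Thus
$$1\le|\mathcal Y_j(\{v_1,\dots,v_h\})|\le\varepsilon_j^{h/2}\,\varepsilon_j^{-6d},$$
where the first inequality holds because $Y_j(Z)$ is in the family. So $h\le12d$. Summing over the layers gives $m\le M$. ∎

Fix one such partition and map for each $U$. An attempt records its history in a sequence called its *key*. The *shape* of a key is obtained by replacing each cohort in it by its label.

```text
Algorithm 5: Compete for bounded breadth

key := (Sync());  U := all processes
loop:
    g := the index of p's group in U
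    if Try(arena[key, g]):
        Finish((shape(key), g), earliest deadline in key)
    append Sync() to key
    W := ∅;  z := 0
    while p ∉ zone_U(W):
        z := z+1
        CAS(example[key, z], null, p)
        add example[key, z] to W
    append z to key;  U := zone_U(W)
```

### 5.2 Correctness proof and complexity analysis

Each example cell changes at most once, so attempts with the same key have the same $U$. Also, $p\in U$ always holds.

**Lemma 5.2.** *The inner loop makes at most $M$ iterations. An attempt loses at most $H/s$ arenas.*

*Proof.* Fix the key used in an inner loop, and let $c$ and $c'$ be its last two cohorts, in that order. Let $Z$ be the set of processes contained in no failure between their pivots. This set is closed.

Consider any attempt with this key, and let $p$ be its process. By Lemma 3.5(a), the attempt ran throughout the period between the pivots, so $p\in Z$. It lost an arena between its last two calls of `Sync`.

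By Lemma 3.2, a member of its group crashed after joining that arena. This member had received $c$, so the crash came after the pivot of $c$. The crash preceded the return of $p$ from `Try`, and hence the pivot of $c'$. The group of $p$ is therefore not contained in $Z$, and $p\in\partial Z$.

All examples for this key thus lie in the same set $\partial Z$. Each lies outside the zone of the earlier ones, so Lemma 5.1(b) bounds their number by $M$. By Lemma 5.1(a), each loss shrinks the nonempty set $U$ by a factor of at least $2^s$. ∎

**Theorem 5.3.** *For every $d\ge1$, every pattern of breadth at most $d$ has a lock with RMR complexity $O(d^{3/2}\sqrt{\log n\log\log n})$ in the CC model.*

*Proof.* Lemma 5.2 gives (C1), and (C2) is immediate. Suppose two running attempts are inside `Claim` on the same unreserved port before their deadlines. Their keys have the same shape, so they are equal by Lemma 3.5(b). Both attempts have then won the same arena, contrary to Lemma 3.2. This proves (C3).

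There are at most $H/s+1$ stages, each costing $O(d\ell)$ RMRs. A port is described by $O((H/s+1)d\ell+d^2s)$ bits. By Theorem 3.6, the RMR complexity is
$$O(d\ell H/s+d^2s).$$
If $d^3\ell\le H$, the choice $s=13d\ell+\lceil\sqrt{H\ell/d}\,\rceil$ gives $O(d^{3/2}\sqrt{H\ell})$.

Otherwise $d^{3/2}\sqrt{H\ell}>H$. In that case, give each process its own port, and let `Compete` consist of `Finish` on that port with deadline $\infty$. This costs $O(H)$. ∎

## 6 Lower Bounds

Fix a pattern and a lock for it with RMR complexity at most $r$. We hide the steps of survivors behind the steps of processes that then crash, as Chan and Woelfel do [4]. Our adversary cannot choose the survivors freely, so it must keep many more candidates.

### 6.1 Families of executions

A step is *stale* if it is a read, and the previous operation of that process on that cell was a read returning the same value. All other steps are *fresh*. A fresh step is an RMR, and a passage accesses at most $r$ distinct cells.

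We use graphs on sets of processes and call their edges *conflicts*. The *degree* of a vertex counts its neighbors and the vertex itself.

**Definition 6.1.** A *$t$-family* for a graph $\Gamma$ on $X$ consists of a finite execution $E_Y$ for each conflict-free $Y\subseteq X$, and a possibly empty clique $O(c)$ for each cell $c$, such that:

- **(F1)** After $E_Y$, every process outside $Y$ is idle. Every member of $Y$ is in its first passage and has not begun Exit.
- **(F2)** A process $x\in X$ takes the same steps, with the same responses, in all $E_Y$ with $x\in Y$. At least $t$ of these steps are fresh.
- **(F3)** The value of $c$ after $E_Y$ depends only on $Y\cap O(c)$.

An edgeless graph has a $0$-family, in which the members of $Y$ begin a passage and take no steps. No nonempty graph has an $(r+1)$-family.

Put $\kappa=4r+6$.

**Lemma 6.2.** *Suppose a graph on $X$ has a $t$-family, its degrees are at most $\Delta$, and $|X|\ge4\kappa\Delta$. Then there are a set $X_1\subseteq X$ with $|X_1|\ge|X|/16$, a graph $\Gamma_1$ on $X_1$ with degrees at most $\kappa\Delta$, and a coloring of $X_1$, with the following property.*

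*For every conflict-free $A\subseteq X_1$ there is a set $R$, containing $A$ and its neighbors, with $|R|\le2\kappa\Delta|A|$. Take any $B\subseteq X_1\setminus R$ with $\operatorname{cl}(B)\cap A=\emptyset$. Give each member of $B$ whose color occurs in $A$ an arbitrary partner in $A$ of that color. Restrict $\Gamma_1$ to $B$. Add conflicts between members with the same partner, and between partnerless members of the same color. The resulting graph has a $(t+1)$-family.*

*Proof.* **Preparation.** For each $x\in X$, run $x$ alone after $E_{\{x\}}$ until it is in the CS or is about to take a fresh step. This happens by SF. In the second case, call the cell of that step its *target*.

The stale reads in this run and the target involve at most $r+1$ cells. For each such cell $c$, join $x$ to all other members of $O(c)$. Now let $Y$ be conflict-free. By (F3), its members can perform these stale reads after $E_Y$ with the same responses, and each target holds the same value as in the solo run.

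Since $|O(c)|\le\Delta$, the average degree is at most $(2r+3)\Delta$. Delete the vertices of degree greater than $\kappa\Delta$. At least half remain. Those that reached the CS form a clique by ME, so deleting them removes at most $\kappa\Delta\le|X|/4$ more.

Classify the pending steps into four types, according to their effect in the solo run:

1. a write or FAS;
2. an FAI that changes the cell;
3. a CAS that changes the cell;
4. any other step.

Let $X_1$ consist of the remaining processes of the most common type. Let $\Gamma_1$ be the induced graph, and color each process by its target.

Suppose two members of a conflict-free set share a target $c$. Then no member of that set lies in $O(c)$. So both find in $c$ the value $v_c$ that it has after $E_\emptyset$.

**The set $R$.** If some member of $A$ belongs to no failure set, then no $B$ qualifies and there is nothing to prove. Otherwise, extend $E_A$ by the stale reads of $A$, and then by its pending steps in a fixed order. Crash all of $A$. Then run its members fairly, without failures, until all are idle. Call this last fragment $\varphi$. It is finite by SF and accesses at most $r|A|$ cells.

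Let $R$ consist of $A$, its neighbors, and the sets $O(c)$ for the cells $c$ accessed in $\varphi$. Then $|R|\le(\kappa+r)\Delta|A|$. Note that $O(c)\cap B=\emptyset$ whenever $c$ is accessed in $\varphi$ or is a target of $A$.

**The new executions.** Let $Y\subseteq B$ be conflict-free in the new graph. Then $A\cup Y$ is conflict-free in $\Gamma_1$. Start with $E_{A\cup Y}$ and the stale reads of $A\cup Y$.

Process each $\alpha\in A$ in the fixed order. At most one $y\in Y$ has partner $\alpha$. If there is none, $\alpha$ takes its step. Otherwise:

- for type 1, $y$ steps immediately before $\alpha$;
- for type 2, $y$ steps instead of $\alpha$;
- for types 3 and 4, $y$ steps immediately after $\alpha$.

In type 3, the first member of $A$ to access $c$ changes it from $v_c$, and all later CAS operations on it fail. In type 4, the value never changes. So in every type, the value left after processing $\alpha$ and the response received by $y$ do not depend on $Y$.

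If the type is 4, let the partnerless members of $Y$ take their steps now. These steps change no values.

Next, for each $\alpha\in A$, apply a failure that contains $\alpha$ and avoids $B$. It exists because $\alpha\notin\operatorname{cl}(B)$. The members of $A$ have lost their private states, and every cell accessed in $\varphi$ has the value it had before the original $\varphi$. We can therefore append $\varphi$.

Finally, if the type is not 4, let the partnerless members of $Y$ take their steps. Their targets are distinct. Each such target either was accessed in $\varphi$ or still has its solo value, so the responses do not depend on $Y$.

Every member of $Y$ has gained a fresh step, since its step is either not a read or returns the same value as in the solo run. This proves (F1) and (F2).

For (F3), let the new clique of $c$ consist of $O(c)\cap B$ and the partnerless members of $B$ with target $c$. It is a clique by the conflicts added in the preparation and in the statement. Its intersection with $Y$ determines the final value of $c$. ∎

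### 6.2 Breadth three

Let $q$ be a prime, and identify the processes with the group $G=(\mathbb Z/q^L\mathbb Z)^2$. In the *lattice pattern*, each failure spares one coset of a subgroup of $G$ and crashes everything else.

This pattern has breadth at most three. Indeed, the closure of a set $I$ containing $x$ is $x+G'$, where $G'$ is generated by $I-x$. The vector space $G'/qG'$ has dimension at most two, and any elements that span it generate $G'$. So $I$ lies in the closure of at most three of its points.

**Theorem 6.3.** *For every sufficiently large $n$, there is a pattern of breadth at most three for which every lock in the model of Section 2 has RMR complexity $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Given $r$, put
$$\gamma_0=(3072\kappa)^{-(r+1)},\qquad\gamma_t=(48\kappa)^t\gamma_0,\qquad L=r+1.$$
Choose a prime $q$ with $\gamma_0^{-2}\le q\le2\gamma_0^{-2}$. Suppose the lattice pattern has a lock of complexity at most $r$.

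For $t=0,\dots,r+1$, we construct a coset $Z_t$ of a subgroup $G_t\supseteq q^tG$ and a graph on a set $X\subseteq Z_t$. The graph will have a $t$-family and satisfy
$$|X|\ge64^{-t}|Z_t|,\qquad\text{all degrees are at most }\gamma_t|Z_t|. \tag{2}$$
The case $t=r+1$ is a contradiction. For $t=0$, take the edgeless graph on $G$.

*Choosing the processes to crash.* Let $t\le r$, $N=|Z_t|$ and $\Delta=\gamma_tN$. The choice of $\gamma_0$ gives $|X|\ge4\kappa\Delta$, so Lemma 6.2 applies.

Put $b=\lceil4\kappa\Delta\rceil$. Divide each color class of size at least $b$ into blocks with sizes in $[b,2b)$. Go through the blocks. From each, put into $A$ one vertex that is not adjacent to an earlier choice, if such a vertex exists. Then
$$|A|\le|X_1|/b\le1/\gamma_0,\qquad|R|\le|X_1|/2.$$
The set $B_0=X_1\setminus R$ thus has size at least $64^{-t}N/32$.

A block that contributed no vertex to $A$ is contained in $R$. So each member of $B_0$ that lies in a block can be given the chosen vertex of its block as its partner. The remaining members of $B_0$ lie in color classes of size less than $b$. With the added conflicts of Lemma 6.2, the degrees on $B_0$ are at most $\kappa\Delta+2b\le11\kappa\Delta$.

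*Choosing the failure.* Since $t<L$ and $G_t\supseteq q^tG$, we have $G_t/qG_t\cong\mathbb F_q^2$. Thus $Z_t$ splits into $q^2$ equal fibers that form an affine plane. Let $Z'$ be the union of the fibers on a uniformly random line. It is a coset of a subgroup containing $qG_t$, and $|Z'|=N/q$.

A point $x\in Z_t$ lies in $Z'$ with probability $1/q$. Given that it does, a point in another fiber lies in $Z'$ with probability $1/(q+1)$. For $x\in B_0$, the conditional expectation of its degree within $Z'$ is therefore at most
$$\frac N{q^2}+\frac{11\kappa\Delta}{q+1}\le12\kappa\gamma_t|Z'|.$$
Call $x\in B_0\cap Z'$ *good* if this degree is at most $\gamma_{t+1}|Z'|$. By Markov's inequality, the expected number of good points is at least $3|B_0|/(4q)$.

The choices of $Z'$ that meet $A$ contribute at most
$$\frac{|A|}q\cdot\frac Nq\le\frac{\gamma_0N}q\le\frac{|B_0|}{4q}$$
to this expectation. Hence some $Z'$ avoids $A$ and has at least $|B_0|/(2q)\ge64^{-(t+1)}|Z'|$ good points.

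Let $Z_{t+1}=Z'$, and let $B$ be its set of good points. Since $\operatorname{cl}(B)\subseteq Z'$, Lemma 6.2 gives a $(t+1)$-family satisfying (2).

The pattern therefore requires more than $r$ RMRs, while $\log|G|=2L\log q=O(r^2\log r)$. For a given $n$, choose the largest $r$ with $|G|\le n$, and add $n-|G|$ processes that never fail. ∎

### 6.3 Breadth one

**Theorem 6.4.** *For the pattern of all prefixes, every lock in the model of Section 2 has RMR complexity $\Omega(\log\log n)$.*

*Proof.* Suppose an edgeless graph on $m\ge24^4\kappa^6$ processes has a $t$-family. Apply Lemma 6.2 with $\Delta=1$. Greedily choose a conflict-free subset of $X_1$ of size $m'\ge m/(16\kappa)$.

If this subset has at least $\sqrt{m'}$ colors, take $A=\emptyset$, and let $B$ contain one of its processes of each color.

Otherwise, it has a color class of size at least $\sqrt{m'}$. Put $g=\lfloor\sqrt{m'}/(3\kappa)\rfloor$, and let $A$ consist of the $g$ smallest members of the class. Since $|R|\le2\kappa g$, the class contains a set $B$ of $g$ processes outside $R$. Give them distinct partners. The prefix ending at $\max A$ contains $A$ and avoids $B$.

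In both cases, we obtain a $(t+1)$-family for an edgeless graph on at least
$$\left\lfloor\frac{\sqrt m}{12\kappa^{3/2}}\right\rfloor\ge m^{1/4}$$
processes. This step cannot be performed $r+1$ times. Hence $n^{4^{-r}}<24^4\kappa^6$, which gives $r=\Omega(\log\log n)$. ∎

### 6.4 The gap

The *restriction* of $\mathcal F$ to a set $I$ of processes is $\{S\cap I:S\in\mathcal F\}$.

**Corollary 6.5.** *Let $\mathcal C$ be a class of patterns closed under restriction and renaming. In the model of Section 2, let $c(n)$ be the largest optimal RMR complexity of an $n$-process pattern in $\mathcal C$. If $\mathcal C$ has unbounded breadth, then $c(n)=\Theta(\log n/\log\log n)$. Otherwise, $c(n)=O(\sqrt{\log n\log\log n})$.*

*Proof.* Theorem 5.3 covers bounded breadth. In the other case, restrict a pattern to an independent set of size $n$. The restriction contains every singleton.

Chan and Woelfel [4, Theorem 1] prove that, under individual crashes, every deadlock-free RME algorithm using read, write, CAS, FAS and FAI needs $\Omega(\log n/\log\log n)$ RMRs. The lock of Jayanti, Jayanti and Joshi [13] attains this bound under individual crashes, and hence under every pattern. ∎

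## 7 Related Work

Golab and Ramaraju [10] formulated RME and gave an $O(\log n)$-RMR lock. Golab and Hendler [8] introduced the approach that reaches $O(\log n/\log\log n)$. Jayanti, Jayanti and Joshi [13] obtained this bound in both the CC and the distributed shared memory (DSM) models. Chan and Woelfel [4] proved the matching lower bound, building on Anderson and Kim [1]. Katzan and Morrison [16] and Chan, Giakkoupis and Woelfel [2] studied the role of word size when fetch-and-add is available. Chan and Woelfel [3] achieved constant amortized complexity.

Our starting point is the work of Dhoked and Mittal [7]. Their lock passes processes through a sequence of cheap queues that crashes may damage, and charges each advance to additional crashes. Algorithm 5 also uses a sequence of cheap queues, but it charges each advance to a reduction in the set of possible survivors. Our arenas are queues in the style of Craig [5] that report damage to the processes behind it.

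For system-wide failures, Golab and Hendler [9] achieved $O(1)$ RMRs with a failure detector. Jayanti, Jayanti and Joshi [14] removed the detector, and Dhoked, Golab and Mittal [6] developed modular constructions. The bounded retry in `Claim` is similar to the treatment of outdated contenders in [14].

Descriptions of dependent faults by set systems are established elsewhere, for example as adversary structures [12] and survivor sets [15].

## 8 Conclusions and Future Work

The $\Omega(\log n/\log\log n)$ bound for RME requires a growing number of processes that can fail independently. When that number is at most a fixed $d\ge3$, the worst-case complexity in our model is $(\log n)^{1/2+o(1)}$. For nested failures it is $\Theta(\log\log n)$.

A factor of $\log\log n$ separates our bounds for fixed $d\ge3$. For breadth two, our results leave the range between $\log\log n$ and $\sqrt{\log n\log\log n}$ open. It also remains to determine whether the upper bounds can be achieved with bounded space and $O(\log n)$-bit words, and whether they hold in the DSM model.
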